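# A SHARP CONVEXITY THRESHOLD FOR SUFFICIENCY OF THE MAXIMUM PRINCIPLE IN PARTIALLY OBSERVED LINEAR EVOLUTION SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the partially observed maximum principle is also sufficient, for linear evolution equations with additive noise, a bounded convex control domain and convex costs that are Lipschitz and $C^2$ in the state. The output is observed in white noise through a $C^2$ sensor $h$ with bounded derivatives, which is either bounded or affine. For every nonconstant sensor, even $h(x)=x$ on $\mathbb R$, and every $p>2$, we construct a time-dependent problem whose cost is uniformly convex of power type $p$ in the control, and in which a nonoptimal control satisfies the maximum principle. For $p=2$, the principle is sufficient for all problems of the class exactly when $|h(x)-h(x')|$ depends only on $x-x'$.

**Mathematics Subject Classification.** 93E20, 49K45, 60G35.

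**Keywords and phrases:** Maximum principle, partial observation, sufficient condition, uniform convexity, counterexample.

## 1. Introduction

The problem studied here is to minimize

$$\mathcal J(u)=\mathbb E^u\Big[\int_0^T g(t,x(t),u(t))\,dt+c(x(T))\Big] \tag{1.1}$$

for the linear stochastic evolution equation

$$dx(t)=(Ax(t)+B(t)u(t))\,dt+b(t)\,dW_1(t),\qquad x(0)=x_0, \tag{1.2}$$

over controls that use only the observation

$$y(t)=\int_0^t h(C(s)x(s))\,ds+\widehat W(t). \tag{1.3}$$

We call $h$ the *sensor*, and a control that satisfies the maximum principle an *extremal*. We ask whether convexity of $g$ and $c$ forces every extremal to be optimal.

Necessary conditions under partial observation were obtained by Bensoussan [1] and Haussmann [2]. Li and Tang [3] combined the Girsanov theorem with the second-order expansion of Peng [4]. Wu and Yang [5] recently extended their principle to evolution equations with infinite-dimensional observation. In [3, 5], the first-order adjoint equation has an extra source term $h_x^*z_2$, which accounts for the dependence of the probability measure on the state.

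Under full observation, convexity makes the maximum principle sufficient (Bismut [6], Zhou [7]). The same holds when the information is a fixed subfiltration (Baghery and Øksendal [8]). For a linear sensor, one can reduce to that situation by subtracting the effect of the control from the observation [9–11]. The resulting adjoint equation has no term $h_x^*z_2$, so the reduction does not settle the question for the extremals of [3, 5]. In the Girsanov formulation, Meng, Shi and Tang [12, Lem. 3.1] give an exact formula for the difference of two costs. It contains increments of the density, to which convexity gives no sign. We know of no earlier counterexample with a linear sensor, and of no sufficiency theorem for this principle with nonlinear sensors that asks for convexity of the cost alone.

We answer the question under Conditions 3.1 and 3.2 below, which require in particular a bounded control domain and a bounded or affine sensor. Call a problem *$p$-convex* if its cost is convex, and uniformly convex of power type $p$ in the control. Call $h$ a *screw map* if $|h(x)-h(x')|$ depends only on $x-x'$. We prove the following.

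1. If $p>2$ and $h$ is not constant, some $p$-convex problem has a nonoptimal extremal. This includes linear sensors.
2. If $h$ is a screw map, every extremal of every $2$-convex problem is optimal, on any horizon and in any dimension.
3. If $h$ is not a screw map, some $2$-convex problem has a nonoptimal extremal.

For bounded $h$, all these problems satisfy the hypotheses of [5]. The three statements therefore show exactly how far, within this class, the necessary condition of [5] can be improved to a necessary and sufficient one.

The third statement reflects the familiar dual effect [13]. The first is the main contribution, because it also holds when the control has no influence on the information. The example has infinitely many decisions, accumulating at the terminal time. Each decision is biased, and its bias rewards the preceding decision for displacing the state. A reward of order $N^{-2+2/p}$ sustains a bias of order $N^{-1}$. That bias in turn creates a reward of order $N^{-1}$, up to factors depending on the length of the stage. For $p>2$ the chain therefore supports itself.

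Several tools are borrowed. Screw maps were studied by von Neumann and Schoenberg [14]. Compensating a known displacement is the classical separation argument [9, 10], and symmetry has been used in this spirit in [15, 16]. Lemma 4.3 is a form of Glaeser's inequality [17], and Lemma 5.4 uses the one-step Gaussian approximation of Fournier and Printems [18]. Our encoding of a sign by two interlaced roundings resembles quantization index modulation [19].

Section 2 collects preliminary facts and Section 3 formulates the problem. Section 4 proves sufficiency. Section 5 constructs the counterexamples and states the classification.

We use the following notation.

- All Hilbert spaces are real and separable. $\mathscr L$ and $\mathscr L_2$ denote the bounded and the Hilbert–Schmidt operators.
- $\mathcal E(\psi;W)=\exp\big(\int_0^T\langle\psi,dW\rangle-\frac12\int_0^T|\psi|^2ds\big)$.
- $\gamma$ is the standard Gaussian law on $\mathbb R$, and $\pi(\varphi)=\int\varphi\,d\pi$.
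- $\mathcal C$ is a generic deterministic constant. The constants in $O(\cdot)$ are also deterministic.

## 2. Preliminaries

### 2.1. Girsanov theorem

**Lemma 2.1** ([20], Thm. 10.14, Prop. 10.17)**.** *Let $W$ be a cylindrical Brownian motion for a filtration $\{\mathscr G_t\}$. Let $\psi$ be predictable, with $\int_0^T|\psi|^2ds\le\Xi$ for a finite $\mathscr G_0$-measurable variable $\Xi$. Then $\mathbb E[\mathcal E(\psi;W)|\mathscr G_0]=1$. Under the measure with density $\mathcal E(\psi;W)$, the process $W-\int_0^\cdot\psi\,ds$ is a cylindrical $\{\mathscr G_t\}$-Brownian motion.*

This form follows by applying Novikov's criterion on the $\mathscr G_0$-measurable subsets of $\{\Xi\le l\}$, $l\in\mathbb N$.

### 2.2. Screw maps

Let $E$ and $V_2$ be Hilbert spaces.

**Definition 2.2.** A continuous map $h:E\to V_2$ is a *screw map* if $|h(x+a)-h(x'+a)|=|h(x)-h(x')|$ for all $x,x',a\in E$.

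Examples are affine maps, the phase sensor $(\cos x,\sin x)$, and the imaging sensor $x\mapsto\varphi(\cdot-x)\in L^2(\mathbb R^d)$ with $\varphi\in H^2(\mathbb R^d)$.

**Lemma 2.3** (cf. [14])**.** *For a screw map $h$ there are orthogonal operators $O(a)$ on $V_2$, strongly continuous in $a$, such that*

$$h(x+a)=O(a)h(x)+\kappa(a),\qquad \kappa(a)=h(a)-O(a)h(0). \tag{2.1}$$

*Moreover $O(0)$ is the identity, and the affine maps in (2.1) for $a$ and $-a$ are mutually inverse.*

*Proof.* By polarization, $\langle h(x_1)-h(x_2),h(x_3)-h(x_4)\rangle$ is unchanged when all four points are translated by $a$. Hence $h(x)-h(x')\mapsto h(x+a)-h(x'+a)$ extends to an isometry of the closed span of these differences onto itself. Extend it by the identity on the orthogonal complement. The assertions can then be checked on the differences. □

### 2.3. Filtering of a constant signal

Let $f\in C_c^\infty(\mathbb R)$ with $|f|\le1$. Let $k:\mathbb R\to V_2$ be $C^1$ with bounded derivative, and either bounded or affine. Let $\xi$ have law $\gamma$ and be independent of a cylindrical Brownian motion $W$. Suppose that $dY=k(\xi)\,ds+dW$ on a deterministic union of intervals $I$, and that $Y-W$ has a constant deterministic derivative off $I$.

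Write $\mathscr Y_s$ for the filtration of $Y$ and $I^s=I\cap[0,s]$. The conditional law of $\xi$ given $\mathscr Y_s$ is

$$\pi_s(dr)\propto\exp\Big(\int_{I^s}\langle k(r),dY\rangle-\tfrac12|k(r)|^2|I^s|\Big)\gamma(dr). \tag{2.2}$$

Put

$$\hat f_s=\pi_s(f),\qquad\sigma_s=\pi_s(fk)-\pi_s(f)\pi_s(k),\qquad\beta_s=\langle\sigma_s,\pi_s(k')\rangle .$$

**Lemma 2.4.** *The process $\hat f$ is a $\{\mathscr Y_s\}$-martingale with bracket $\int_{I^s}|\sigma|^2$. On $I$,*

$$d\hat f_s=\langle\sigma_s,dW\rangle+\zeta_s\,ds,\qquad \mathbb E[\zeta_s^2|\mathscr Y_s]\le\mathcal C. \tag{2.3}$$

*Furthermore $|\sigma_s|+|\beta_s|\le\mathcal C$, and for $s\le t$,*

$$\mathbb E\big[|\sigma_t-\sigma_s|^8+|\beta_t-\beta_s|^8\,\big|\,\mathscr Y_s\big]\le\mathcal C(t-s)^4. \tag{2.4}$$

*The constants depend only on $f$ and $k$.*

*Proof.* For bounded $\varphi$, Itô's formula applied to (2.2) gives the usual filtering equation on $I$ (cf. [21, Ch. 8]):

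$$d\pi_s(\varphi)=\pi_s\big(\varphi\,\langle k-\pi_s(k),d\nu\rangle\big),\qquad d\nu=dW+(k(\xi)-\pi_s(k))\,ds.$$

Here $\nu$ is the innovation Brownian motion. If $k$ is affine, $\pi_s$ is Gaussian with variance $v_s=(1+|k'|^2|I^s|)^{-1}$. So $\pi_s(|k-\pi_s(k)|^2)\le\mathcal C$ in both the bounded and the affine case. This gives (2.3), the bracket, and the bounds on $\sigma$ and $\beta$.

It also shows that $\pi_s(\varphi)$ has a bounded diffusion coefficient for each bounded Hilbert-valued $\varphi$. By the Burkholder–Davis–Gundy inequality, its increments satisfy the bound in (2.4). For bounded $k$, apply this to $f$, $k$, $fk$ and $k'$. For affine $k$, use $\sigma_s=v_s\pi_s(f')k'$. □

## 3. Statement of the problem

Let $H,K,V_1$ be further Hilbert spaces. Under $\mathbb P$, let $W_1$ and $y$ be independent cylindrical Brownian motions on $V_1$ and $V_2$. Their augmented joint filtration is $\{\mathscr F_t\}$, and that of $y$ is $\{\mathscr F^y_t\}$. Admissible controls are the $\{\mathscr F^y_t\}$-predictable processes with values in $U\subset K$. We regard such processes as nonanticipating Borel functionals of the coordinate paths of $y$.

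**Condition 3.1.** *The sensor $h:E\to V_2$ is $C^2$ with bounded first and second derivatives, and is either bounded or affine.*

**Condition 3.2.** *All coefficients are deterministic, and:*

1. *$x_0\in H$, and $A$ generates a quasi-contractive $C_0$-semigroup $S(t)$ on $H$. The functions $B,b,C$ are bounded and strongly measurable, with values in $\mathscr L(K;H)$, $\mathscr L_2(V_1;H)$ and $\mathscr L(H;E)$.*
2. *$U$ is nonempty, bounded, closed and convex.*
3. *$g$ is Borel. The functions $g(t,\cdot,u)$ and $c$ are $C^2$ with uniformly bounded first and second derivatives, and $g,g_x,g_{xx}$ are continuous in $u$.*
4. *$|g(t,0,u)|$ and $|g(t,x,u)-g(t,x,u')|$ are uniformly bounded.*

A *linear problem with sensor $h$* is any choice of $T,H,K,V_1$ and of data satisfying Condition 3.2.

**Definition 3.3.** The problem is *convex* if $c$ and all $g(t,\cdot,\cdot)$ are convex. It is *$p$-convex*, $p\ge2$, if in addition there is $\lambda>0$ such that, for all arguments,

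$$g\Big(t,\frac{x+x'}2,\frac{u+u'}2\Big)\le\frac{g(t,x,u)+g(t,x',u')}2-\lambda|u-u'|^p. \tag{3.1}$$

Since $U$ is bounded, a $2$-convex problem is $p$-convex for every $p>2$.

The mild solution of (1.2) is $x^u=x^0+m^u$. Here $x^0$ depends only on $W_1$, and $m^u(t)=\int_0^tS(t-s)B(s)u(s)\,ds$ is bounded. Put $\mu^u=Cm^u$. For a bounded $\{\mathscr F^y_t\}$-predictable $E$-valued process $\mu$, define

$$d\mathbb P_\mu=\mathcal E\big(h(Cx^0+\mu);y\big)\,d\mathbb P.$$

Lemma 2.1 applies with $\mathscr G_t=\sigma(W_1)\vee\mathscr F^y_t$. Thus $\mathbb P_\mu$ is a probability measure that agrees with $\mathbb P$ on $\sigma(W_1)$. The measure in (1.1) is $\mathbb P^u=\mathbb P_{\mu^u}$. We write $\Gamma^u$ for the random variable in brackets in (1.1).

Fix an admissible $\bar u$, not necessarily optimal, and mark the associated objects with a bar. Let $W_2=y-\int_0^\cdot h(C\bar x)\,ds$. Under $\bar{\mathbb P}$, the pair $(W_1,W_2)$ is a cylindrical $\{\mathscr F_t\}$-Brownian motion.

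The duality relations defining the transposition solutions of [5, (4.32), (4.38)] take the following form here. The process $z_2$ is the square-integrable predictable process such that

$$\bar{\mathbb E}\Big[\bar\Gamma\int_0^T\langle\psi,dW_2\rangle\Big]=\bar{\mathbb E}\int_0^T\langle\psi,z_2\rangle\,ds \tag{3.2}$$

for all square-integrable predictable $\psi$. The first-order adjoint process is $q=q^0+q^h$, where

$$\begin{aligned}
q^0(t)&=\bar{\mathbb E}\Big[S(T-t)^*c_x(\bar x(T))+\int_t^TS(s-t)^*g_x(s,\bar x,\bar u)\,ds\,\Big|\,\mathscr F_t\Big],\\
q^h(t)&=\bar{\mathbb E}\Big[\int_t^TS(s-t)^*C(s)^*h_x(C\bar x)^*z_2(s)\,ds\,\Big|\,\mathscr F_t\Big].
\end{aligned}$$

**Definition 3.4.** The control $\bar u$ is an *extremal* if, for every $v\in U$,

$$\bar{\mathbb E}\big[\langle q(t),B(t)(v-\bar u(t))\rangle+g(t,\bar x(t),v)-g(t,\bar x(t),\bar u(t))\,\big|\,\mathscr F_t^y\big]\ge0\quad\text{a.e. }t,\ \text{a.s.} \tag{3.3}$$

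This is inequality (4.57) of [5]. Its other terms vanish because $b$ and $h$ do not contain the control. For bounded $h$, Theorem 4.4 of [5] states that every optimal control is an extremal. For affine $h$ we use the same definition.

Approximation by countably valued controls shows that (3.3) remains true in expectation when $v$ is an admissible control.

## 4. Sufficiency of the maximum principle

For an admissible $\bar u$, put

$$\chi(t)=\bar{\mathbb E}[q^h(t)|\mathscr F_t^y],\qquad R(t)=\mathcal J(\bar u)-\inf\{\mathcal J(u):u=\bar u\text{ on }[0,t]\}.$$

The function $R$ is nonnegative, bounded and nonincreasing, and $\bar u$ is optimal exactly when $R(0)=0$. We shall bound each of $\chi$ and $R$ by the other.

### 4.1. Displacing the sensor

Fix $t$ and an $\mathscr F_t^y$-measurable $H$-valued variable $\eta$ with $|\eta|\le1$. Set

$$\delta(s)=1_{\{s>t\}}C(s)S(s-t)\eta,\qquad\Sigma=\int_t^T\langle h_x(C\bar x)\delta,dW_2\rangle. \tag{4.1}$$

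**Lemma 4.1.** *Under Conditions 3.1 and 3.2,*

$$\langle\chi(t),\eta\rangle=\bar{\mathbb E}[\bar\Gamma\,\Sigma\,|\,\mathscr F_t^y]. \tag{4.2}$$

*There is $L>0$, depending only on the problem, such that $|\chi(t)|\le L$ and*

$$\mathbb E_{\bar\mu+\delta}\bar\Gamma\le\mathcal J(\bar u)+\bar{\mathbb E}\langle\chi(t),\eta\rangle+L\,\bar{\mathbb E}|\eta|^2. \tag{4.3}$$

*Proof.* For (4.2), take $\psi=1_Fh_x(C\bar x)\delta$ with $F\in\mathscr F_t^y$ in (3.2).

Fix $u_0\in U$ and define the $\mathscr F_t$-measurable variable

$$\Gamma_t=\int_0^tg(s,\bar x,\bar u)\,ds+\int_t^Tg(s,S(s-t)\bar x(t),u_0)\,ds+c(S(T-t)\bar x(t)).$$

Condition 3.2 gives $\bar{\mathbb E}[(\bar\Gamma-\Gamma_t)^2|\mathscr F_t]\le\mathcal C$. Replacing $\bar\Gamma$ by $\bar\Gamma-\Gamma_t$ in (4.2) therefore bounds $\chi(t)$.

Let $\Delta=h(C\bar x+\delta)-h(C\bar x)$. Then $|\Delta|\le\mathcal C|\eta|$ and $|\Delta-h_x(C\bar x)\delta|\le\mathcal C|\eta|^2$. The density process $\Lambda$ of $\mathbb P_{\bar\mu+\delta}$ with respect to $\bar{\mathbb P}$ solves $d\Lambda=\Lambda\langle\Delta,dW_2\rangle$ with $\Lambda(t)=1$. Hence $\bar{\mathbb E}[(\Lambda(s)-1)^2|\mathscr F_t]\le\mathcal C|\eta|^2$. Given $\mathscr F_t$, the remainder

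$$\Lambda(T)-1-\Sigma=\int_t^T\big\langle(\Lambda-1)\Delta+\Delta-h_x(C\bar x)\delta,\,dW_2\big\rangle$$

thus has mean zero and second moment at most $\mathcal C|\eta|^4$. Multiplying it by $\bar\Gamma-\Gamma_t$ and using the conditional Cauchy–Schwarz inequality gives (4.3). □

For a screw map, the controller can imitate a displacement of the sensor by transforming the data.

**Lemma 4.2.** *Let $h$ be a screw map, and let $\mu,\mu'$ be bounded nonanticipating functionals. Suppose that an $\{\mathscr F_t^y\}$-adapted process $y'$ satisfies $y'(0)=0$ and*

$$dy'=O(a)\,dy+\kappa(a)\,ds,\qquad a(s)=\mu'(s,y')-\mu(s,y). \tag{4.4}$$

*Then the law of $(W_1,y')$ under $\mathbb P_\mu$ is the law of $(W_1,y)$ under $\mathbb P_{\mu'}$.*

*Proof.* Under $\mathbb P_\mu$, the process $\widehat W=y-\int h(Cx^0+\mu)\,ds$ is a cylindrical $\{\mathscr G_t\}$-Brownian motion. By Lévy's theorem, so is $W'=\int O(a)\,d\widehat W$. By (2.1),

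$$dy'=\psi\,ds+dW',\qquad\psi=h\big(Cx^0+\mu'(\cdot,y')\big).$$

Let $d\mathbb Q=\mathcal E(-\psi;W')\,d\mathbb P_\mu$. By Lemma 2.1, $(W_1,y')$ has under $\mathbb Q$ the law of $(W_1,y)$ under $\mathbb P$. Finally $d\mathbb P_\mu/d\mathbb Q=\mathcal E(\psi;y')$, which is the density of $\mathbb P_{\mu'}$ evaluated at $(W_1,y')$. □

### 4.2. Variational inequalities

The first inequality uses neither convexity nor the maximum principle.

**Lemma 4.3.** *If $h$ is a screw map, then $\bar{\mathbb E}|\chi(t)|^2\le4L\,R(t)$ for every admissible $\bar u$ and every $t$.*

*Proof.* Take $\eta=-\chi(t)/(2L)$ in (4.1), and define $dy'=O(\delta)\,dy+\kappa(\delta)\,ds$. Then $y'=y$ on $[0,t]$, so $\delta(\cdot,y')=\delta(\cdot,y)$. The control $v=\bar u(\cdot,y')$ is admissible and equals $\bar u$ on $[0,t]$. Also $\mu^v(\cdot,y)=\bar\mu(\cdot,y')$.

Thus (4.4) holds with $\mu=\mu^v$ and $\mu'=\bar\mu+\delta$. Lemma 4.2 gives $\mathcal J(v)=\mathbb E_{\bar\mu+\delta}\bar\Gamma$, and (4.3) yields

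$$-R(t)\le\mathcal J(v)-\mathcal J(\bar u)\le-\frac1{4L}\bar{\mathbb E}|\chi(t)|^2.\qquad\square$$

**Lemma 4.4.** *Let $h$ be a screw map. Let the problem be convex and satisfy (3.1) with $p=2$ and some $\lambda\ge0$. If $\bar u$ is an extremal, then*

$$R(t)\le\sup_v\ \bar{\mathbb E}\int_t^T\big[\langle\chi,B(v-\bar u)\rangle-2\lambda|v-\bar u|^2\big]ds,$$

*where the supremum is over admissible controls.*

*Proof.* We first compare costs under the fixed measure $\bar{\mathbb P}$. Let $v$ be admissible, $0<\theta\le\frac12$, and $(x_\theta,u_\theta)=(1-\theta)(\bar x,\bar u)+\theta(x^v,v)$. Omitting the time variable, convexity and (3.1) give

$$\begin{aligned}
g(\bar x,u_\theta)+\theta\langle g_x(\bar x,u_\theta),x^v-\bar x\rangle&\le g(x_\theta,u_\theta)\\
&\le g(\bar x,\bar u)+\theta\big[g(x^v,v)-g(\bar x,\bar u)-2\lambda|v-\bar u|^2\big].
\end{aligned}$$

Integrate, apply (3.3) to $u_\theta$, divide by $\theta$ and let $\theta\to0$. Then add the convexity inequality for $c$. By Fubini's theorem, the terms containing $g_x$ and $c_x$ sum to $\bar{\mathbb E}\int_0^T\langle q^0,B(v-\bar u)\rangle\,ds$. Hence

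$$\bar{\mathbb E}\Gamma^v-\mathcal J(\bar u)\ge\bar{\mathbb E}\int_0^T\big[2\lambda|v-\bar u|^2-\langle\chi,B(v-\bar u)\rangle\big]ds. \tag{4.5}$$

Next let $u$ equal $\bar u$ on $[0,t]$ and be a predictable step process on $(t,T]$. Consider (4.4) with $\mu=\bar\mu$ and $\mu'=\mu^u$. On $[0,t]$ it is solved by $y'=y$. On each later step, $\mu^u(s,y')$ depends only on the path of $y'$ up to the start of that step, so the equation is solved recursively. The admissible control $v=u(\cdot,y')$ equals $\bar u$ on $[0,t]$, and Lemma 4.2 gives $\bar{\mathbb E}\Gamma^v=\mathcal J(u)$. Thus (4.5) bounds $\mathcal J(\bar u)-\mathcal J(u)$ as required.

Finally, every admissible $u$ that equals $\bar u$ on $[0,t]$ is a limit in $dt\otimes d\mathbb P$-measure of such controls $u_n$. The corresponding densities converge in probability, hence in $L^1$ by Scheffé's lemma. Also $\Gamma^{u_n}\to\Gamma^u$ in probability. For a constant control $u_0$, the differences $\Gamma^{u_n}-\Gamma^{u_0}$ are uniformly bounded, and $\Gamma^{u_0}$ has the same mean under every $\mathbb P_\mu$. Therefore $\mathcal J(u_n)\to\mathcal J(u)$. □

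### 4.3. The sufficient maximum principle

**Theorem 4.5.** *Let Conditions 3.1 and 3.2 hold, and let $h$ be a screw map.*

1. *In a convex problem, an extremal is optimal if and only if $\chi(t)=0$ a.s. for every $t$.*
2. *In a $2$-convex problem, every extremal is optimal.*

*Proof.* Part 1 follows from Lemma 4.3 and from Lemma 4.4 with $\lambda=0$. If $\lambda>0$, the same lemmas give

$$R(t)\le\frac{\|B\|_\infty^2}{8\lambda}\int_t^T\bar{\mathbb E}|\chi(s)|^2ds\le\frac{L\|B\|_\infty^2}{2\lambda}\int_t^TR(s)\,ds.$$

Gronwall's inequality yields $R\equiv0$. □

## 5. Examples

Throughout this section $h$ satisfies Condition 3.1. We take $H=\mathbb R^2$, $V_1=\mathbb R$, $A=0$ and $c=0$. The state is $x=(m,\xi)$ with $\xi(t)=W_1(t\wedge1)$, and after time $1$ we write $\xi=W_1(1)$.

The running cost never depends on $m$, so the $m$-component of $q^0$ vanishes. Let $\iota(t)$ be the $m$-component of $\chi(t)$. Then (3.3) says that $\bar u(t)$ minimizes the conditional running cost plus $\iota(t)$ times the velocity of $m$.

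We use the following fact. If $f\in C_c^\infty(\mathbb R)$ and $v$ ranges over a bounded interval, then for large $M$,

$$(v,\xi)\mapsto(v-f(\xi))^2+M\sqrt{1+\xi^2}-\tfrac12v^2\quad\text{is convex.} \tag{5.1}$$

Indeed, its Hessian has off-diagonal entry $-2f'$ and diagonal entries $1$ and $2f'^2-2(v-f)f''+M(1+\xi^2)^{-3/2}$.

### 5.1. Screw maps and exponents above two

Let $p>2$ and let $h$ be a nonconstant screw map. By (2.1), $h_x(a)=O(a)h_x(0)$, so $h_x(0)\ne0$. Let $e$ be a small multiple of a vector outside the kernel of $h_x(0)$. By dominated convergence, $k(r)=h(re)$ then satisfies $\gamma(k')\ne0$.

The function $\langle k,\gamma(k')\rangle$ is nonconstant, because its derivative has positive mean. Choose a nonzero $f\in C_c^\infty(\mathbb R)$ with $0\le f\le1$, supported where this function exceeds its mean. In the notation of Section 2.3, this gives $\beta_0>0$.

**Example 5.1.** Let $n\ge8$ be a large integer. For $j\ge n$, put

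$$\tau_j=2^{-j},\quad N_j=2^{j^2},\quad\epsilon_j=N_j^{-2/p},\quad s_j=2-4\tau_j,\quad t_j=s_j+\tau_j.$$

The observation interval $I_j=(s_j,t_j]$ and the decision interval $D_j=(t_j,s_{j+1}]$ both have length $\tau_j$. Let $I=\bigcup I_j$ and $D=\bigcup D_j$. Take $T=2$, $U=[-2,2]\times[-1,1]$, and

$$dm=1_D(t)u_2\,dt,\qquad m(0)=0,\qquad C(t)x=1_I(t)(m+\xi)e.$$

Off $D$, let $g=|u|^2$. On $D_j$, let $g=\phi_j(u,\xi)+M\sqrt{1+\xi^2}$, where

$$\begin{aligned}
\phi_j(u,\xi)&=(u_1-f(\xi))^2+\ell_j(u),\\
\ell_j(u)&=\frac1{N_j^2}\Big[\frac14\sin(N_ju_1)\sin\frac{u_2}{\epsilon_j}+\frac{u_2^2}{\epsilon_j^2}\Big]+|u_2|^p+(|u_2|-\epsilon_j)^+ .
\end{aligned}$$

Condition 3.2 holds because $N_j\epsilon_j\ge1$. The Hessian of $(r,r')\mapsto\sin r\sin r'$ has norm at most one, so $\ell_j(u)+\frac18u_1^2-|u_2|^p$ is convex. By (5.1), $g-\frac38u_1^2-|u_2|^p$ is convex for $t\in D$. Clarkson's inequality for $|u_2|^p$ now shows that the problem is $p$-convex.

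All constants below are independent of $n$. We begin with a single decision. For $w=\pm1$ and $\varphi\in\mathbb R$, let $\varrho_w(\varphi)$ be the unique solution of

$$\varrho+\frac{w\sin1}8\cos(\varphi+\varrho)=0. \tag{5.2}$$

The function $\varrho_w$ is $2\pi$-periodic, $1$-Lipschitz and bounded by $\frac18$. It has the sign of $-w\cos\varphi$, since the left side of (5.2) increases in $\varrho$.

Let $\varsigma(\varphi)=1$ if $\cos\varphi\ge0$, and $\varsigma(\varphi)=-1$ otherwise. Define

$$G_w(\varphi)=-w\,\varrho_{w\varsigma(\varphi)}(\varphi).$$

Both branches vanish at the zeros of the cosine. Hence $G_w$ is nonnegative, periodic and $1$-Lipschitz, and its mean $\overline G_w$ over a period is positive.

**Lemma 5.2.** *Let $|\theta|\le1$ and $|\iota|\le\frac12$. The unique minimizer over $U$ of $(u_1-\theta)^2+\ell_j(u)+\iota u_2$ satisfies $|u_1-\theta|\le1/(8N_j)$ and $|u_2|\le\epsilon_j$. If $\iota=0$, then $|u_2|<\epsilon_j$. If $w=\pm1$ and $-w\iota>(p+3)\epsilon_j^{p-1}$, then the minimizer is*

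$$\big(\theta+N_j^{-1}\varrho_w(N_j\theta),\ w\epsilon_j\big). \tag{5.3}$$

*Proof.* The function is strictly convex, and $|\partial_1\ell_j|\le1/(4N_j)$ gives the bound on $u_1$. Note that $N_j^{-2}\epsilon_j^{-1}=\epsilon_j^{p-1}$.

For $|u_2|>\epsilon_j$, the derivative in the direction of increasing $|u_2|$ is at least $1-|\iota|-\frac14>0$. Thus $|u_2|\le\epsilon_j$. If $\iota=0$, the same derivative at $|u_2|=\epsilon_j$, taken from the inside, is at least $\frac74\epsilon_j^{p-1}$. Thus $|u_2|<\epsilon_j$ in that case.

For $|u_2|<\epsilon_j$ we have $|\partial_2\ell_j|\le(p+3)\epsilon_j^{p-1}$. The last hypothesis therefore forces $u_2=w\epsilon_j$, and the first-order condition in $u_1$ becomes (5.2). □

We now define the control. The controller removes the known displacement from the data by setting

$$dY=O(-\mu)\,dy+\kappa(-\mu)\,ds,\qquad\mu=1_I\,me, \tag{5.4}$$

and computes $\pi$, $\hat f$ and $\beta$ from $Y$ by (2.2). Put $\theta_j=\hat f_{t_j}$. Starting from $w_{n-1}=1$ and the sure event $\Omega_{n-1}$, set

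$$w_j=w_{j-1}\,\varsigma(N_j\theta_j),\qquad\Omega_j=\Omega_{j-1}\cap\{|\beta_{t_j}-\beta_{s_j}|\le\tau_j^{1/4}\}.$$

Let $u_*^j$ be the minimizer in Lemma 5.2 for $\theta=\theta_j$ and $\iota=0$. Let $\bar u=0$ off $D$, and on $D_j$ let

$$\bar u=u^j=\begin{cases}\big(\theta_j+N_j^{-1}\varrho_{w_j}(N_j\theta_j),\ w_j\epsilon_j\big)&\text{on }\Omega_j,\\ u_*^j&\text{off }\Omega_j.\end{cases} \tag{5.5}$$

We take $n$ so large that $\sum_{j\ge n}\tau_j^{1/4}\le\beta_0/2$. Then $\beta_{s_j}\ge\beta_0/2$ on $\Omega_{j-1}$.

On $I_j$, the value of $m$ is constant and is determined by earlier decisions. So (5.4) and (5.5) define an admissible control recursively. The recursion is invertible by Lemma 2.3, so $Y$ generates $\{\mathscr F_t^y\}$.

Under $\bar{\mathbb P}$, the process $W=\int O(-\mu)\,dW_2$ is a cylindrical $\{\mathscr F_t\}$-Brownian motion independent of $\xi$, and $dY=k(\xi)\,ds+dW$ on $I$. Thus Section 2.3 applies. Moreover, $(\xi,Y)$ has the law of $(\xi,y)$ under $\mathbb P_0$, whichever functions of the past of $Y$ are used as decisions.

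We next compute $\iota$. Since $k'(\xi+m)=O(me)k'(\xi)$, we have $\langle k'(\xi+m),dW_2\rangle=\langle k'(\xi),dW\rangle$ on $I$. Put

$$\Sigma_{ij}=\sum_{i<l\le j}\int_{I_l}\langle k'(\xi),dW\rangle,\qquad\bar{\mathbb E}_i=\bar{\mathbb E}[\,\cdot\,|\mathscr F^y_{s_{i+1}}].$$

The increments of $Y$ off $I$ are independent noise and are never used. Hence (4.2) shows that on $D_i$ the process $\iota(t)$ equals

$$\iota_i=\sum_{j>i}\tau_j\,\bar{\mathbb E}_i\big[\phi_j(u^j,\xi)\Sigma_{ij}\big]. \tag{5.6}$$

The remaining parts of the cost are $\mathscr F_t$-measurable and contribute nothing.

**Lemma 5.3.** *For $j>i\ge n$,*

$$\bar{\mathbb E}_i\big[\phi_j(u_*^j,\xi)\Sigma_{ij}\big]=0,\qquad\bar{\mathbb E}_i\big[(\theta_j-f(\xi))^2\Sigma_{ij}\big]=0.$$

*Proof.* Consider the auxiliary problem with $B=0$, the same $C$, and running cost $1_{D_j}(t)\phi_j(u,\xi)$. Its measure is $\mathbb P_0$ for every control. The decision $u_*^j$, computed from $y$, minimizes the conditional cost and is therefore optimal. Lemma 4.3 gives $\chi=0$ for this problem. By (4.2) and the equality of laws noted above, this is the first identity. For the second, use the cost $1_{D_j}(t)(u_1-f(\xi))^2$. □

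The next lemma computes the effect of a biased decision.

**Lemma 5.4.** *Let $j=i+1$ and $w=\pm1$. On $\Omega_i$,*

$$\bar{\mathbb E}_i\big[G_w(N_j\theta_j)(\theta_j-f(\xi))\Sigma_{ij}\big]=\overline G_w\,\beta_{s_j}\tau_j+O(\tau_j^{3/2}).$$

*Proof.* Write $N=N_j$, $\tau=\tau_j$, $G=G_w$ and $t'=t_j-N^{-3/2}\in I_j$. Let $\|\cdot\|$ be the conditional $L^2$ norm associated with $\bar{\mathbb E}_i$. Set

$$\Sigma'=\int_{s_j}^{t'}\langle k'(\xi),dW\rangle,\qquad X=(\hat f_{t'}-f(\xi))\Sigma',\qquad\theta'=\hat f_{t'}+\langle\sigma_{t'},W(t_j)-W(t')\rangle .$$

Lemma 2.4 and Itô's isometry give

$$\|X\|\le\mathcal C\tau^{1/2},\qquad\bar{\mathbb E}_i\big|(\theta_j-f(\xi))\Sigma_{ij}-X\big|\le\mathcal CN^{-3/4},\qquad\|\theta_j-\theta'\|\le\mathcal CN^{-3/2}.$$

Since $G$ is bounded and Lipschitz, the quantity to be computed equals $\bar{\mathbb E}_i[G(N\theta')X]+O(N^{-1/2})$.

The variable $X$ is $\mathscr F_{t'}$-measurable. Given $\mathscr F_{t'}$, the variable $N\theta'$ is Gaussian with standard deviation $v=N^{1/4}|\sigma_{t'}|$. The function $G-\overline G$ has a bounded primitive, so integration by parts gives

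$$\big|\bar{\mathbb E}[G(N\theta')|\mathscr F_{t'}]-\overline G\big|\le\mathcal C\min(1,v^{-1}).$$

Now $|\sigma_{t'}|\ge\beta_{t'}/\|k'\|_\infty$. On $\Omega_i$, (2.4) shows that $\{\beta_{t'}<\beta_0/4\}$ has conditional probability $O(\tau^4)$. Also $N^{-1/4}\le\tau^2$, because $j\ge8$. The quantity therefore equals $\overline G\,\bar{\mathbb E}_iX+O(\tau^2)$.

Finally, $\hat f_{s_j}-f(\xi)$ is $\mathscr F_{s_j}$-measurable. By (2.3),

$$\bar{\mathbb E}_iX=\bar{\mathbb E}_i[(\hat f_{t'}-\hat f_{s_j})\Sigma']=\bar{\mathbb E}_i\int_{s_j}^{t'}\langle\sigma_s,k'(\xi)\rangle\,ds+O(\tau^{3/2}).$$

Conditioning the integrand on $\mathscr F_s^y$ turns it into $\beta_s$. By (2.4), the result is $\beta_{s_j}\tau+O(\tau^{3/2})$. □

**Theorem 5.5.** *Let $p>2$, and let $h$ be a nonconstant screw map satisfying Condition 3.1. For large $n$, the control (5.5) is a nonoptimal extremal of the $p$-convex problem in Example 5.1.*

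*Proof.* Off $D$ we have $B=0$ and $g=|u|^2$, so (3.3) holds. On $D_i$ we must show that $u^i$ minimizes

$$(u_1-\theta_i)^2+\ell_i(u)+\iota_iu_2. \tag{5.7}$$

Off $\Omega_i$, we have $u^j=u_*^j$ for all $j\ge i$. By (5.6) and Lemma 5.3, $\iota_i=0$ there, and the claim follows.

Now work on $\Omega_i$. Write $u_1^l=\theta_l+\rho_l/N_l$. In both cases of (5.5), $|\rho_l|\le\frac18$ and $|\ell_l(u^l)|\le3N_l^{-2}$. Thus

$$\phi_l(u^l,\xi)=(\theta_l-f(\xi))^2+\frac{2\rho_l}{N_l}(\theta_l-f(\xi))+O(N_l^{-2}).$$

By Lemma 5.3, the first term contributes nothing to (5.6). Put $j=i+1$. We have $\bar{\mathbb E}_i|\Sigma_{il}|\le\mathcal C$, and both $\tau_j/N_j^2$ and $\sum_{l>j}\tau_l/N_l$ are at most $\tau_j^3/N_j$. Therefore

$$\iota_i=\frac{2\tau_j}{N_j}\Big(\bar{\mathbb E}_i\big[\rho_j(\theta_j-f(\xi))\Sigma_{ij}\big]+O(\tau_j^2)\Big).$$

On $\Omega_j$, the definition of $w_j$ gives $\rho_j=-w_iG_{w_i}(N_j\theta_j)$. By (2.4), the complement of $\Omega_j$ has conditional probability $O(\tau_j^2)$. Since $\bar{\mathbb E}_i\Sigma_{ij}^2\le\mathcal C\tau_j$, using this expression for $\rho_j$ everywhere changes the expectation by $O(\tau_j^{3/2})$. Lemma 5.4 now yields

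$$-w_i\iota_i=\frac{2\tau_j^2}{N_j}\Big(\overline G_{w_i}\beta_{s_j}+O(\tau_j^{1/2})\Big).$$

Hence there is $c_0>0$ such that, for large $n$ and all $i\ge n$,

$$\frac12\ge-w_i\iota_i\ge c_0\,2^{-(i+1)^2-2(i+1)}>(p+3)\,2^{-(2-2/p)i^2}=(p+3)\epsilon_i^{p-1}.$$

The strict inequality holds because $2-2/p>1$. By Lemma 5.2, $u^i$ minimizes (5.7). So $\bar u$ is an extremal.

Let $u_*$ be the control that uses $u_*^j$ at every stage, with its own process (5.4). The law of $(\xi,Y)$ is the same for both controls, so

$$\mathcal J(\bar u)-\mathcal J(u_*)=\sum_{j\ge n}\tau_j\,\bar{\mathbb E}\big[\phi_j(u^j,\xi)-\phi_j(u_*^j,\xi)\big].$$

Each term is nonnegative, since $u_*^j$ is the unique minimizer of the conditional cost. On $\Omega_n$ we have $|u_2^n|=\epsilon_n$, so $u^n\ne u_*^n$ by Lemma 5.2. As $\bar{\mathbb P}(\Omega_n)\ge1-\mathcal C\tau_n^2>0$, the first term is positive. □

### 5.2. The remaining sensors

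**Proposition 5.6.** *If $h$ satisfies Condition 3.1 and is not a screw map, some $2$-convex linear problem with sensor $h$ has a nonoptimal extremal.*

*Proof.* There are $e,e'\in E$ with $|h(e'+e)-h(e')|\ne|h(e)-h(0)|$. Put $k_a(r)=h(ae'+re)$ for $a\in\mathbb R$. Approximate the difference of the Dirac masses at $1$ and $0$ by a measure $f\gamma$, and rescale. This gives $f\in C_c^\infty(\mathbb R)$ with

$$|f|\le1,\qquad\gamma(f)=0,\qquad|\gamma(fk_1)|\ne|\gamma(fk_0)|.$$

Let $F(a)$ be the least mean square error for estimating $f(\xi)$ when $k_a(\xi)$ is observed on $I=(1,1+\tau]$. By Lemma 2.4,

$$F(a)=\gamma(f^2)-\tau|\gamma(fk_a)|^2+O(\tau^{3/2}).$$

Fix $\tau\in(0,1)$ with $F(0)\ne F(1)$. Being bounded and nonconstant on $\mathbb R$, $F$ is not convex.

Let $\theta_a$ be the optimal estimator. In the model with parameter $a$, define

$$\alpha(a)=\mathbb E\Big[(\theta_a-f(\xi))^2\int_I\langle h_x(ae'+\xi e)e',dW\rangle\Big].$$

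There are $a_0,a_1$ such that

$$F(a_1)<F(a_0)+\alpha(a_0)(a_1-a_0), \tag{5.8}$$

since otherwise $F$ would be a supremum of affine functions.

Take $T=3$, and let $U$ be a compact interval containing $[-1,1]$ and $a_1-a_0$. Set

$$dm=1_{[0,1]}u\,dt,\qquad m(0)=a_0,\qquad C(t)x=1_I(t)(me'+\xi e),$$

$$g=\begin{cases}\lambda_0u^2-\alpha(a_0)u,&0\le t\le1,\\ u^2,&1<t\le2,\\ (u-f(\xi))^2+M\sqrt{1+\xi^2},&2<t\le3.\end{cases}$$

By (5.1), this problem is $2$-convex for each $\lambda_0>0$.

Let $\bar u=1_{(2,3]}\theta_{a_0}$. For $t\le1$, the observation is independent noise, so (4.2) gives $\iota(t)=\alpha(a_0)$. Then (3.3) reads $\lambda_0v^2\ge0$. For $t>1$, we have $B=0$ and $\bar u$ minimizes the conditional running cost. Thus $\bar u$ is an extremal.

The control $u=1_{[0,1]}(a_1-a_0)+1_{(2,3]}\theta_{a_1}$ satisfies

$$\mathcal J(u)-\mathcal J(\bar u)=\lambda_0(a_1-a_0)^2-\alpha(a_0)(a_1-a_0)+F(a_1)-F(a_0).$$

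By (5.8), this is negative for small $\lambda_0$. □

### 5.3. The classification

**Theorem 5.7.** *Let $h$ satisfy Condition 3.1 and let $p\ge2$. The following are equivalent.*

1. *Every extremal of every $p$-convex linear problem with sensor $h$ is optimal.*
2. *Either $h$ is constant, or $p=2$ and $h$ is a screw map.*

*When they fail, there is a counterexample with a two-dimensional state and a control of dimension at most two.*

*Proof.* If $h$ is constant, then $\chi=0$ and part 1 of Theorem 4.5 applies. If $p=2$ and $h$ is a screw map, part 2 of that theorem applies. The remaining cases are covered by Theorem 5.5 and Proposition 5.6. □

**Remark 5.8.** The principle of [5] also allows a controlled diffusion coefficient. In that case sufficiency fails for every nonconstant sensor, even when $p=2$, for a reason akin to the nonconcavity of Radner and Stiglitz [22].

Choose $e$ and $f\in C_c^\infty(\mathbb R)$ with $|f|\le1$, $\gamma(f)=0$ and $\int f(r)h(re)\,\gamma(dr)\ne0$. Take $T=3$, $U=[-1,1]$, and

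$$dm=1_{[0,1]}u\,dW_1,\qquad m(0)=0,\qquad C(t)x=1_{(1,2]}(t)\,me.$$

Let $g=\lambda_0u^2$ up to time $2$, and $g=(u-f(\xi))^2+M\sqrt{1+\xi^2}$ afterwards.

For $\bar u=0$, the cost depends only on $W_1$ and the observation is independent of $W_1$. In the notation of [5], the processes $z_2$ and $q_2$, the $m$-components of $q$ and $q_1$, and the $(m,m)$ entry of $P$ all vanish. So [5, (4.57)] holds. However, taking $u=1$ on $[0,1]$ gives $m=\xi$. This costs $\lambda_0$ and lowers the least estimation error by a positive amount independent of $\lambda_0$.

## 6. Conclusion

For linear evolution systems with additive noise, under Conditions 3.1 and 3.2, we have determined the sensors and the power types of convexity for which the partially observed maximum principle is always sufficient. Even for a linear sensor, strict convexity is not enough, and the exponent two cannot be increased. For screw maps and convex costs, the condition missing from the principle is $\chi=0$.

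Two questions are left open. The first concerns moduli of convexity that are weaker than quadratic but stronger than every higher power. The second is whether the failure for linear sensors can occur with time-independent coefficients.
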